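\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\mus}{\mu^\star}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Tight Lower Bounds for Robust Mean Estimation\\ via Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Diakonikolas, Ge and Soltanolkotabi showed that the mean of a $d$-dimensional Gaussian can be estimated from $\eps$-corrupted samples by gradient descent over sample weights. The objective is either the spectral norm of the weighted covariance or its softmax. They asked how fast first-order methods can be on these objectives, and whether linear convergence is possible.

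We give matching lower and upper bounds. On the spectral norm, every randomized method that makes $T<d$ calls to their approximate eigenvector oracle has worst-case error $\Omega(\eps\sqrt{d/T})$. Projected gradient descent attains this bound until it reaches its final accuracy $O(\eps\sqrt{\log(1/\eps)})$, so it is optimal. On the softmax, for fixed $\eps$, the best method needs $\widetilde\Theta(\sqrt d)$ gradients of inverse-polynomial precision. Gradient descent does not realize this quadratic gain: on one explicit instance it needs $\Omega(d)$ iterations at every constant step size, even with exact gradients.
\end{abstract}

\section{Introduction}

A small fraction of outliers can move the empirical mean of a high-dimensional dataset by an amount that grows with the dimension, even when no single point looks unusual. Efficient estimators that avoid this loss were first found in \cite{DKKLMS16,LRV16}. The standard model for the problem is the following.

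\begin{definition}[Strong contamination]
A set of $N$ points is an \emph{$\eps$-corrupted sample} from a distribution if it is obtained from $N$ independent draws by changing at most $\eps N$ of them. The changes may depend on all the draws.
\end{definition}

Let $X_1,\dots,X_N\in\R^d$ be an $\eps$-corrupted sample from $\NN(\mus,I)$. Cheng, Diakonikolas, Ge and Soltanolkotabi \cite{CDGS20} proposed an especially simple way to estimate $\mus$. For weights in
\[
\Delta=\Big\{w\in\R^N:\ \textstyle\sum_i w_i=1,\ \ 0\le w_i\le \frac1{(1-2\eps)N}\Big\},
\]
let $\mu_w$ and $\Sigma_w$ be the weighted mean and covariance. After pruning very distant points, they run projected gradient descent (PGD) on one of the non-convex functions
\[
f_\infty(w)=\norm{\Sigma_w},\qquad\qquad f_\rho(w)=\tfrac1\rho\ln\tr\exp(\rho\Sigma_w),
\]
the latter with $\rho=\rho_0:=(\ln d)/\eps$. They proved that the error $\norm{\mu_w-\mus}$ drops to $O(\eps\sqrt{\log(1/\eps)})$ within $\widetilde O(N^2d^4)$ iterations on $f_\infty$, and within $\widetilde O(Nd^3/\eps)$ iterations on $f_{\rho_0}$. They asked for faster rates, for PGD or any other first-order method, and named linear convergence as the goal. Several papers have since lowered the iteration count, but we know of no lower bound. This leaves the question:
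\begin{quote}
\it How many iterations do first-order methods need on these two objectives?
\end{quote}
We answer it up to a constant factor for the spectral norm, and up to a factor $O(\sqrt{\log d})$ for the softmax.

\subsection{Overview of Results and Contributions}

Write $L=\ln(1/\eps)$. The data have been pruned to diameter $O(\sqrt d)$. A \emph{first-order method} is any randomized procedure that sees the data only through oracle calls at points of $\Delta$, and outputs a point of $\Delta$. The oracle has a precision parameter $\zeta\le\eps$. It returns either an approximate top eigenvector together with the projections of all samples on it, as in Algorithm~1 of \cite{CDGS20}, or a value and a gradient with entrywise error $\zeta$ (Definition~\ref{def:oracle}).

Our main result is an unconditional lower bound in which the inliers are independent Gaussians.

\begin{theorem}[informal; see Theorem~\ref{thm:oracle}]\label{thm:i1}
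For every $T<d$, a first-order method that makes $T$ queries to $f_\infty$ has worst-case error $\Omega(\eps\sqrt{d/T})$. The same holds for $f_\rho$ as long as $T\le c\sqrt{\eps\rho d/\ln(d/\zeta)}$.
\end{theorem}

For the eigenvector oracle of \cite{CDGS20}, this holds at their sample size $N=\widetilde O(d/\eps^2)$. For the gradient oracle it holds with $N=\mathrm{poly}(d/\zeta)$. The bound on $f_\infty$ is attained by the original algorithm with a suitable step size.

\begin{theorem}[informal; see Theorem~\ref{thm:pgd}]\label{thm:i2}
On either objective and from any starting point, $T$ iterations of PGD with a constant step size give error $O(\eps\sqrt{L+d/T})$.
\end{theorem}

Thus, for $d\ge L$, reaching error $O(\eps\sqrt L)$ through the spectral norm takes $\Theta(d/L)$ queries. Until then the best possible objective gap is $\Theta(\eps d/T)$. Momentum, line search and mirror maps cannot improve this rate, and linear convergence at a dimension-free rate is impossible.

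For the softmax, Theorem~\ref{thm:i1} stops at about $\sqrt d$ queries. This is the true threshold.

\begin{theorem}[informal; see Theorem~\ref{thm:smax}]
A first-order method reaches error $O(\eps\sqrt L)$ with $O(\sqrt{\eps\rho d})$ queries to $f_\rho$. For $\rho=\rho_0$ this is $O(\sqrt{d\log d})$.
\end{theorem}

The bounds of \cite{CDGS20} suggest that smoothing also speeds up gradient descent itself. Our second lower bound shows that it does not. Here the gradients are exact.

\begin{theorem}[informal; see Theorem~\ref{thm:step}]
Fix a small $\eps$ and let $d$ be large. There is an instance with five outlier locations and $N=\mathrm{poly}(d)$ on which PGD, started from uniform weights, needs $\Omega(d/L^2)$ iterations to reach error $O(\eps\sqrt L)$. This holds for both objectives and all constant step sizes at once.
\end{theorem}

For fixed $\eps$ and inverse-polynomial $\zeta$, the iteration counts are as follows.
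\begin{center}
\begin{tabular}{lcc}
\toprule
 & Spectral norm & Softmax\\
\midrule
PGD, as analyzed in \cite{CDGS20} & $\widetilde O(N^2d^4)$ & $\widetilde O(Nd^3)$\\
PGD with the best constant step size & $\Theta(d)$ & $\Theta(d)$\\
Best first-order method & $\Theta(d)$ & $\widetilde\Theta(\sqrt d)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}

Hopkins, Li and Zhang \cite{HLZ20} used regret bounds to approximate the minimum spectral norm within a constant factor. They need $O(Nd^2/\eps^2)$ iterations of gradient descent, or $O(d)$ iterations of multiplicative weights. Zhu, Jiao and Steinhardt \cite{ZJS20} treated near-identity covariance with $\widetilde O(d/\eps^2)$ iterations of a projected low-regret update. Most recently, Oliveira, Rico and Thompson \cite{ORT26} analyzed a family of mirror descent methods under moment assumptions. For the Euclidean method on data of radius $\sqrt d$, their optimization error is $\sqrt d\,\eps^{3/4}T^{-1/4}$, which gives $\widetilde O(d^2/\eps)$ iterations in our setting. These papers allow more general inliers and larger $\eps$ than we do. In the Gaussian setting, Theorem~\ref{thm:i2} brings the count to $O(d/L)$, and Theorem~\ref{thm:i1} shows that it can go no lower.

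The closest precursor of our lower bound is an observation of Dong, Hopkins and Li \cite{DHL19}. They note informally that the top-eigenvector filter may take $\Omega(d)$ rounds when the outliers lie in $d$ orthogonal directions, and their experiments use symmetric clusters on the coordinate axes. We start from that picture. To handle every method we add a cluster that is independent of all oracle answers, and we stagger the other clusters so that each query exposes one new coordinate. Staggering is a classical device in convex optimization \cite{NY83,Nem94}. Here it has to be realized by a covariance matrix of random data whose weights the algorithm controls. Oracle lower bounds are also known for packing and covering linear programs \cite{KY99,DK26}, where the adversary chooses the entire instance.

Our lower bounds concern the two objectives, and not the estimation problem itself. The algorithm of \cite{DHL19} takes polylogarithmically many rounds. It uses matrix exponentials of sums of past covariances, rescaled by the current spectral norm, so it is not a first-order method for a fixed $f_\rho$. The statistical query bounds of \cite{DKS17} concern the attainable error rather than the number of iterations.

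Our softmax algorithm combines two known tools. One is the invariant that a filter removes more bad weight than good weight \cite{DKKLMS16,DHL19}. The other is a Golden--Thompson potential argument of the kind used for positive semidefinite programs \cite{PTZ16}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and defines the oracles. Section~\ref{sec:oracle} proves the lower bound for all first-order methods, and Section~\ref{sec:pgd} shows that PGD matches it. Section~\ref{sec:step} proves the lower bound for exact gradients. Section~\ref{sec:disc} lists what remains open. The softmax algorithm is in Appendix~\ref{app:smax}.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $A\bullet B=\tr(A^\top B)$, $x_+=\max(x,0)$ and $\clip(x)=\min(1,x_+)$. A \emph{density matrix} is a positive semidefinite (PSD) matrix of trace one. The letters $C,c$ denote positive absolute constants that may change between occurrences. The constants $c_1,\dots,c_4$ are fixed in Appendix~\ref{app:const}. Throughout, $\eps\le\eps_0$ for a small absolute constant $\eps_0$, $d\ge C$, $N\le e^d$ and $\rho\in[\rho_0,\infty]$. We assume that $\eps N/5$ is an integer and put $n=(1-2\eps)N$.

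\paragraph{Framework.}
Let $X$ be the matrix with columns $X_i$. Then $\mu_w=Xw$ and $\Sigma_w=\sum_iw_iV_i$, where $V_i=(X_i-\mu_w)(X_i-\mu_w)^\top$. Put $\lambda(w)=(\norm{\Sigma_w}-1)_+$. A symmetric matrix $Y$ defines \emph{scores} $\tau_i=Y\bullet V_i$ and the vector
\[
g(w,Y)_i=X_i^\top YX_i-2X_i^\top Y\mu_w=\tau_i-\mu_w^\top Y\mu_w .
\]
The (sub)gradients of $f_\rho$ at $w$ are the vectors $g(w,Y)$ in which $Y$ is a \emph{dual matrix}. For $\rho<\infty$ this means $Y=e^{\rho\Sigma_w}/\tr e^{\rho\Sigma_w}$. For $\rho=\infty$ it means any density matrix supported on the top eigenspace of $\Sigma_w$. By \cite[Corollary C.2]{CDGS20}, dual matrices satisfy
\begin{equation}\label{eq:dual}
f_\rho(w)-\eps\le Y\bullet\Sigma_w\le\norm{\Sigma_w}\le f_\rho(w).
\end{equation}
Call a density matrix \emph{admissible} at $w$ if $Y\bullet\Sigma_w\ge\norm{\Sigma_w}-\eps\max(1,\norm{\Sigma_w})$. Dual matrices are admissible, and so is $uu^\top$ when $u$ is a $(1-\eps)$-approximate top eigenvector.

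A PGD step of size $\eta$ maps $w$ to the Euclidean projection $w^+$ of $w-\frac\eta n g(w,Y)$ onto $\Delta$. In the rescaled weights $a=nw\in[0,1]^N$ it reads
\begin{equation}\label{eq:step}
a_i^+=\clip(a_i+\eta\theta-\eta\tau_i),
\end{equation}
where the threshold $\theta\in[0,\max_i\tau_i]$ is chosen to make $\sum_ia_i^+=n$.

\begin{definition}[Oracles]\label{def:oracle}
Let $0<\zeta\le\eps$ and let $w\in\Delta$ be a query.
\begin{itemize}
\item A \emph{$\zeta$-eigenvector oracle} returns a unit vector $u$ with $u^\top\Sigma_wu\ge(1-\zeta)\norm{\Sigma_w}$, together with $X^\top u$. These determine $u^\top\Sigma_wu$ and $g(w,uu^\top)$.
\item A \emph{$\zeta$-gradient oracle} for $f_\rho$ returns $(\tilde f,\tilde g)$ with $|\tilde f-f_\rho(w)|\le\zeta$ and $\norm{\tilde g-g(w,Y)}_\infty\le\zeta$ for some dual matrix $Y$.
\end{itemize}
Which valid answer is returned may depend on the instance and on earlier queries.
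\end{definition}

\paragraph{Background on Robust Mean Estimation.}
Let $Z_1,\dots,Z_N$ be the original draws minus $\mus$. Partition $[N]=G\cup B$ with $|B|=\eps N$ and $X_i=\mus+Z_i$ for $i\in G$. Write $w_G$ and $w_B$ for the total weights of the two parts, so that $w_B\le2\eps$ on $\Delta$. If $N\ge Cd/\eps^2$, then with probability $0.99$,
\begin{equation}\label{eq:stable}
\Big\|\frac1N\sum_iZ_i\Big\|\le\eps,\qquad
\Big\|\frac1N\sum_iZ_iZ_i^\top-I\Big\|\le\eps,\qquad
\Big\|\frac1N\sum_ib_iZ_iZ_i^\top\Big\|\le C\eps L
\end{equation}
for all $b\in[0,1]^N$ with $\norm b_1\le4\eps N$. The first two bounds are standard. For the third, it suffices to consider indicators of sets of size $4\eps N$. There are $e^{O(\eps NL)}$ such sets, and a $d\times4\eps N$ Gaussian matrix has norm above $\sqrt d+\sqrt{4\eps N}+x$ with probability at most $2e^{-x^2/2}$ \cite{Ver12}.

Let $D\ge1$ be an upper bound on the squared diameter of the data, so that $0\le\tau_i\le D$ for every density matrix. We may assume $D=O(d)$. Indeed, all $\norm{Z_i}\le3\sqrt d$ with probability $1-e^{-d}$. Pick a sample $z$ that has more than $N/2$ samples within distance $6\sqrt d$, and move to $z$ every sample farther than $12\sqrt d$ from it. This moves no inlier. Our hard instances have diameter at most $12\sqrt d$, so pruning leaves them unchanged.

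The next two lemmas are routine and are proved in Appendix~\ref{app:missing}. Part (b) of the first is the certificate of \cite{DKKLMS16}.

\begin{lemma}[Inliers]\label{lem:inliers}
Assume \eqref{eq:stable}. Let $w\in\Delta$, $\lambda=\lambda(w)$ and $\delta=c_1\eps(L+\lambda)$. Then:
\begin{enumerate}
\item[(a)] $\norm{\sum_Gw_iZ_i}\le C\eps\sqrt L$ and $\norm{\sum_Gw_iZ_iZ_i^\top-I}\le C\eps L$.
\item[(b)] $\norm{\mu_w-\mus}^2\le C\eps(\lambda+\eps L)$.
\item[(c)] $\norm{\sum_Gw_iV_i-I}\le\delta$, and $\norm{\frac1n\sum_Gb_iV_i}\le\delta$ for all $b\in[0,1]^G$ with $\norm b_1\le4\eps N$.
\item[(d)] $\sum_Bw_i\tau_i\ge\lambda-2\delta$ for every admissible $Y$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A gap hides a subspace]\label{lem:gap}
Let $Q$ be an orthogonal projection. Let $\bar\Sigma$ be a PSD matrix that commutes with $Q$ and satisfies $\norm{Q\bar\Sigma Q}\le\norm{\bar\Sigma}-\gamma$, where $\gamma>0$. Then every dual matrix $Y$ of $f_\rho$ at $w$ satisfies
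\[
\tr(QY)\le16\norm{\Sigma_w-\bar\Sigma}^2/\gamma^2+d\,e^{-\rho\gamma/2}.
\]
\end{lemma}

\section{Lower Bound: Each Query Uncovers One Direction}\label{sec:oracle}

Fix an integer $1\le T<d$ and set
\[
p=\frac{\eps}{4T},\qquad q=\frac\eps4,\qquad R_j^2=\Big(2-\frac jT\Big)d\quad(j\in[T]),\qquad r^2=\frac d{4T}.
\]
The hard instance consists of $N$ independent samples
\begin{equation}\label{eq:instance}
X_i=Z_i+\sigma_iR_{\ell_i}e_{\ell_i}+\beta_i\,r\,e_d .
\end{equation}
Here $Z_i\sim\NN(0,I)$, $\sigma_i$ is a uniform sign, and $\beta_i\sim\mathrm{Bernoulli}(q)$. The label $\ell_i$ equals each $j\in[T]$ with probability $p$. Otherwise $\ell_i=0$ and the middle term is absent. All these variables are independent.

The clusters on the first $T$ axes are decoys. They are symmetric and cause no bias, but they occupy the top of the spectrum. The bias comes from the last term, which is independent of the other $d-1$ coordinates. With probability $0.99$, at most $\eps N$ samples are shifted and all have norm at most $5\sqrt d$. In that case the input is an $\eps$-corrupted sample from $\NN(0,I)$ of diameter at most $10\sqrt d$.

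\begin{theorem}[No first-order method is faster]\label{thm:oracle}
Let $0<\zeta\le\eps$. In each case below there is an oracle for the instance \eqref{eq:instance} against which every first-order method with $T$ queries outputs, with probability at least $0.9$, a vector $w$ with
\[
\norm{\mu_w-\mus}\ge\frac\eps{16}\sqrt{\frac dT}.
\]
\begin{enumerate}
\item[(a)] A $\zeta$-eigenvector oracle, if $N\ge Cd\ln^2N/\zeta^2$.
\item[(b)] A $\zeta$-gradient oracle for $f_\rho$, if $N\ge(d/\zeta)^C$ and $T^2\le\eps\rho d/(C\ln(d/\zeta))$. For $\rho=\infty$ the second condition is void.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:inliers}(b), such an output has $\norm{\Sigma_w}\ge1+c\eps d/T$ whenever $T\le cd/L$. The uniform weights on $G$ have $\norm{\Sigma_w}\le1+O(\eps)$. So the theorem also bounds the objective gap from below by $\Omega(\eps d/T)$.

For the proof, condition on the event that all entries of all $Z_i$ are at most $\sqrt{8\ln N}$ in absolute value. This event fails with probability at most $2N^{-2}$. After conditioning, the entries are still independent and symmetric, with a common variance $v\in[1/2,1]$. Moreover $\norm{X_i}^2\le K:=Cd\ln N$, and $K\le Cd^2$.

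Let $\FF_t$ be generated by the coins of the method, the first $t$ coordinates of all samples, and the sets $\{i:\ell_i=j\}$ for $1\le j\le t$. Let $Q_t$ be the projection onto coordinates $t+1,\dots,d$. The key point is that weights chosen from $\FF_{t-1}$ cannot suppress the $t$-th decoy, which then masks all later coordinates.

\begin{lemma}[The next decoy masks the rest]\label{lem:mask}
Let $t\in[T]$, and let $w\in\Delta$ be $\FF_{t-1}$-measurable. There is an $\FF_{t-1}$-measurable PSD matrix $\bar\Sigma$ that commutes with $Q_t$, satisfies $1/2\le\norm{\bar\Sigma}\le4K$, and has the following properties.
\begin{enumerate}
\item[(i)] If at most $\eps N$ labels lie in $[t-1]$, then $\norm{Q_t\bar\Sigma Q_t}\le\norm{\bar\Sigma}-\gamma$, where $\gamma=\eps d/(16T^2)$.
\item[(ii)] If $\ln d\le s\le N/K$, then $\norm{\Sigma_w-\bar\Sigma}\le C\norm{\bar\Sigma}\sqrt{Ks/N}$ with probability at least $1-e^{-s}$.
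\end{enumerate}
\end{lemma}

\begin{lemma}[Unseen outliers keep their weight]\label{lem:bias}
If $w\in\Delta$ is $\FF_T$-measurable, then $e_d^\top\mu_w\ge\frac\eps{16}\sqrt{d/T}$ with probability at least $1-\exp(-c\eps^2N/\ln N)$.
\end{lemma}

We derive the theorem first, and prove the two lemmas in Section~\ref{sec:mask}.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
In each case we describe proposed answers and analyze the run in which they are always given. The actual oracle gives the proposed answer when it is valid, and an exact answer otherwise. It suffices to show that, with probability $0.95$, all proposed answers are valid and the output is biased.

(a) Suppose that the $t$-th query $w$ is $\FF_{t-1}$-measurable, as it is for $t=1$. Take $\bar\Sigma$ from Lemma~\ref{lem:mask}. Propose a top eigenvector $u$ of its leading $t\times t$ block, padded with zeros. Both $u$ and $X^\top u$ are $\FF_t$-measurable, and hence so is the next query. By induction the output is $\FF_T$-measurable, and Lemma~\ref{lem:bias} applies.

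For validity, use Lemma~\ref{lem:mask}(ii) with $s=3\ln d$. With probability $0.98$, at most $\eps N$ samples are shifted and $\norm{\Sigma_w-\bar\Sigma}\le\frac\zeta2\norm{\bar\Sigma}$ at all $T$ queries. Then $u$ is a top eigenvector of $\bar\Sigma$ by part (i), and
\[
u^\top\Sigma_wu\ge(1-\zeta/2)\norm{\bar\Sigma}\ge\frac{1-\zeta/2}{1+\zeta/2}\norm{\Sigma_w}\ge(1-\zeta)\norm{\Sigma_w}.
\]

(b) The true dual matrix may depend on the hidden coordinates, for instance when the method arranges a near-tie between eigenvalues. We let it leak a limited number of bits. At the $t$-th query $w$, take a dual matrix $Y$ and put $P=I-Q_t$. Round the entries of $PYP$ to the nearest multiples of $\zeta/(6Kd)$ to get $\widetilde Y$. Round $f_\rho(w)$ to the nearest multiple of $\zeta$ to get $\tilde f$. Propose $(\tilde f,g(w,\widetilde Y))$.

Call the sequence of pairs $(\tilde f,\widetilde Y)$ the transcript. There are at most $M=\exp(Cd^3\ln(d/\zeta))$ possible transcripts. Given $w$ and $\widetilde Y$, the vector $g(w,\widetilde Y)$ depends only on the first $t$ coordinates of the data. So each \emph{fixed} transcript defines a run whose $t$-th query is $\FF_{t-1}$-measurable and whose output is $\FF_T$-measurable. (Extend the method arbitrarily to answers that cannot occur.) The run on the proposed answers is one of these.

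Apply both lemmas to all these runs, with $s=\ln M+3\ln d$, and take a union bound. Recall that $N\ge(d/\zeta)^C$ and note that $\gamma\ge\zeta/(16d)$. With probability $0.95$, at most $\eps N$ samples are shifted, the output is biased, and every query satisfies
\[
\norm{\Sigma_w-\bar\Sigma}\le CK^{3/2}\sqrt{s/N}\le\frac{\gamma\zeta}{100K}.
\]
The bound on $T$ gives $d\,e^{-\rho\gamma/2}\le\zeta^2/(200K^2)$. Lemma~\ref{lem:gap} then gives $\tr(Q_tY)\le\zeta^2/(144K^2)$. Since $Y-PYP=Q_tY+PYQ_t$ and $\norm{Q_tY}\le\norm{Q_tY^{1/2}}\le\sqrt{\tr(Q_tY)}$, we get $\norm{Y-PYP}\le\zeta/(6K)$. Rounding adds at most $\zeta/(6K)$. Hence
\[
\|g(w,Y)-g(w,\widetilde Y)\|_\infty\le3K\|Y-\widetilde Y\|\le\zeta,
\]
and every proposed answer is valid.
\end{proof}

\subsection{Controlling the Hidden Coordinates}\label{sec:mask}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
All expectations are conditional on $\FF_{t-1}$. Under this conditioning the samples remain independent. A sample whose label is not in $[t-1]$ has each label $j\in\{t,\dots,T\}$ with probability $p'=p/(1-(t-1)p)$. Define
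\[
\bar\mu=\E\mu_w,\qquad U_i=X_i-\bar\mu,\qquad\bar\Sigma=\sum_iw_i\,\E\,U_iU_i^\top .
\]
The first $t-1$ coordinates of $U_i$ are fixed. The others have mean zero and are pairwise uncorrelated, because $\sigma_i$ is symmetric, each sample has one label, and $\beta_i$ is independent of everything else. So $\bar\Sigma$ is the direct sum of a $(t-1)\times(t-1)$ block and a diagonal matrix. Let $W$ be the weight of the samples whose label is not in $[t-1]$, and put $\kappa=p'W$. Then
\[
\bar\Sigma_{jj}=v+\kappa R_j^2\quad(t\le j\le T),\qquad\qquad\bar\Sigma_{jj}\le v+qr^2=v+pd/4\quad(j>T).
\]
In particular $\norm{\bar\Sigma}\ge1/2$. Also $\norm{\bar\Sigma}\le4K$, since $\norm{U_i}^2\le4K$.

Under the hypothesis of (i), $W\ge1-2\eps$, so $\kappa\ge p/2$. The entry $\bar\Sigma_{tt}$ exceeds $\bar\Sigma_{jj}$ by at least $\kappa d/T$ for $t<j\le T$, and by at least $\kappa d/2$ for $j>T$. Both amounts are at least $pd/(4T)=\gamma$.

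For (ii), write
\[
\Sigma_w-\bar\Sigma=\sum_iA_i-(\mu_w-\bar\mu)(\mu_w-\bar\mu)^\top,\qquad A_i=w_i(U_iU_i^\top-\E\,U_iU_i^\top).
\]
The matrix Bernstein inequality \cite{Tro12} states that independent centered symmetric matrices with $\norm{A_i}\le b$ and $\norm{\sum\E A_i^2}\le\sigma^2$ satisfy $\Pr[\norm{\sum A_i}\ge x]\le2d\exp(-x^2/(2\sigma^2+2bx/3))$. Here we may take $b=4K/n$ and $\sigma^2=b\norm{\bar\Sigma}$. So with probability $1-e^{-s}/2$,
\[
\Big\|\sum_iA_i\Big\|\le C\sqrt{\norm{\bar\Sigma}Ks/N}+CKs/N .
\]
Next, $\E\norm{\mu_w-\bar\mu}^2\le K/n$, and changing one sample changes $\norm{\mu_w-\bar\mu}$ by at most $2\sqrt K/n$. By the bounded differences inequality, $\norm{\mu_w-\bar\mu}^2\le CKs/N$ with probability $1-e^{-s}/2$. Now (ii) follows from $Ks/N\le1$ and $\norm{\bar\Sigma}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The last coordinates of the samples are independent of each other and of $\FF_T$. They have mean $qr$ and absolute value at most $\sqrt{8\ln N}+r$. Also $\sum_iw_i^2\le1/n$ and $r\ge1/2$. By Hoeffding's inequality, $e_d^\top\mu_w\ge qr/2=\frac\eps{16}\sqrt{d/T}$ except with probability $\exp(-c\eps^2N/\ln N)$.
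\end{proof}

\section{Algorithmic Result: Gradient Descent Matches the Lower Bound}\label{sec:pgd}

\begin{theorem}[Sharp rate for PGD]\label{thm:pgd}
Assume \eqref{eq:stable}. Run PGD from any $w_0\in\Delta$, using any admissible matrix at each step. Let $\bar\eta=\min(\eta,1/D)$, and suppose that $\eta/\bar\eta\le1/(8c_1\eps)$. Then
\begin{equation}\label{eq:sum}
\bar\eta\sum_{t<T}\lambda(w_t)\le8\eps+8c_1\eta\eps LT .
\end{equation}
In particular, for $\eta=1/D$, the iterate with the smallest $\norm{\Sigma_{w_t}}$ has error $O(\eps\sqrt{L+D/T})$.
\end{theorem}

The usual Euclidean analysis pays for the squared norm of the gradient, which outliers can make huge even when they carry no weight. We track the total weight on the outliers instead. The difficulty is that the projection hands weight back to them. However, the inliers have at least as much spare capacity as the outliers. So a threshold $\theta$ large enough to restore much outlier weight also increases the weight of the inliers.

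\begin{lemma}[One step drains the outliers]\label{lem:drain}
Assume \eqref{eq:stable}, and let $\lambda,\delta$ be as in Lemma~\ref{lem:inliers}. For every $\eta>0$ and every admissible $Y$, the step \eqref{eq:step} satisfies $w_B-w_B^+\ge\frac12\bar\eta\lambda-2\eta\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
The assumption on $\eta$ gives $2\eta\delta\le\frac14\bar\eta\lambda+2c_1\eta\eps L$. Sum Lemma~\ref{lem:drain} over $t<T$ and use $0\le w_B\le2\eps$ to get \eqref{eq:sum}. The error bound follows from Lemma~\ref{lem:inliers}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drain}]
Put $s=\min(\eta\theta,1)$, $\pi=s\eps N/n$ and $S=\sum_Bw_i\tau_i$. Since $S\ge\lambda-2\delta$, it suffices to prove that $w_B-w_B^+\ge\frac12\bar\eta S-\eta\delta$.

Both $a_i$ and $\bar\eta\tau_i$ lie in $[0,1]$. Hence $a_i^+\le(a_i-\eta\tau_i)_++s\le a_i(1-\bar\eta\tau_i)+s$. Summing over $B$ gives
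\begin{equation}\label{eq:bad}
w_B-w_B^+\ge\bar\eta S-\pi .
\end{equation}
This is enough if $\pi\le\eta\delta$, so assume $\pi>\eta\delta$. Let $H=\{i\in G:\eta\tau_i>s\}$. Then $|H|<\eps N$, since any $\eps N$ members of $H$ would violate Lemma~\ref{lem:inliers}(c).

For $i\in G$, put $x_i=s-\eta\tau_i\le1$, so that $a_i^+\ge\clip(a_i+x_i)$. If $i\notin H$, then $a_i^+-a_i\ge\min(1-a_i,x_i)\ge(1-a_i)x_i$. If $i\in H$, then $a_i^+-a_i\ge-\eta\tau_i$ and $x_i<0$. Therefore
\[
w_G^+-w_G\ \ge\ \frac sn\sum_G(1-a_i)-\frac\eta n\sum_G(1-a_i)\tau_i-\frac\eta n\sum_H\tau_i\ \ge\ \pi-2\eta\delta .
\]
The last step uses $\eps N\le\sum_G(1-a_i)\le2\eps N$ and Lemma~\ref{lem:inliers}(c). The left side equals $w_B-w_B^+$. Averaging this inequality with \eqref{eq:bad} finishes the proof.
\end{proof}

\begin{remark}[Inexact gradients]
{\em The rate also holds with a $\zeta$-gradient oracle. Adding a constant to the gradient does not affect the projection, so the step is \eqref{eq:step} with scores in $[\tau_i,\tau_i+2\zeta]$. The bounds on scores used above survive with $D+1$ and $2\delta$ in place of $D$ and $\delta$. By \eqref{eq:dual}, selecting the iterate by $\tilde f$ adds at most $3\eps$ to $\lambda$.}
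\end{remark}

\section{Lower Bound: No Constant Step Size Is Fast}\label{sec:step}

Draw $N$ samples from $\NN(0,I)$. Replace the first $\eps N$ of them by five clusters of equal size, located at
\[
\pm2\sqrt d\,e_1,\qquad\pm\sqrt d\,e_2,\qquad re_3 .
\]
Let $A_j$ be the set of outliers on the $j$-th axis. Write $\mu_t,\Sigma_t,Y_t,\theta_t$ for the mean, covariance, dual matrix and threshold at the $t$-th iterate.

\begin{theorem}[Exact gradient descent is slow on both objectives]\label{thm:step}
Let $c_3\sqrt L\le r\le\eps^{-1/3}$, $d\ge e^{C/\eps}$ and $N\ge d^{10}$. With probability at least $0.9$, the following holds for all $\eta>0$ and all $\rho\in[\rho_0,\infty]$. PGD on $f_\rho$ with exact (sub)gradients, step size $\eta$ and uniform initial weights satisfies
\[
e_3^\top\mu_t\ge\eps r/20\qquad\text{for all }t\le d/(20c_4r^4).
\]
\end{theorem}

Taking $r$ to be a large multiple of $\sqrt L$ gives the bound $\Omega(d/L^2)$. The conclusion is linear in the weights, so averaging the iterates does not help.

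Small steps cannot remove $A_3$ in time. Large steps oscillate: the step that empties $A_1$ refills $A_2$, the next step does the reverse, and the gradient never points at $A_3$. Most of the work is to show that sampling noise does not break this oscillation.

Let $j_t=1$ for even $t$ and $j_t=2$ for odd $t$. If $Y_t$ were exactly $e_{j_t}e_{j_t}^\top$, the rescaled weight of an inlier at $z$ would be $\psi_t(z)$, where
\begin{equation}\label{eq:psi}
\psi_0=1-2\eps,\qquad\psi_{t+1}(z)=\clip\big(\psi_t(z)+\eta\theta_t-\eta(z_{j_t}-m_t)^2\big)
\end{equation}
and $m_t=e_{j_t}^\top\mu_t$. Let $\Psi$ be the class of all functions produced by at most $d$ steps of \eqref{eq:psi}, with arbitrary parameters $\eta\in[0,100]$, $\theta_t\in[0,36d]$ and $m_t\in[-1,1]$. Write $\tilde z=(1,z)\in\R^{d+1}$. Expectations in this section are over $z\sim\NN(0,I)$.

In Appendix~\ref{app:missing} we check that, with probability $0.9$, Condition \eqref{eq:stable} holds, all $\norm{Z_i}\le3\sqrt d$, and:
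\begin{enumerate}
\item[(E1)] for each $j\in\{1,2\}$, at least $0.3N$ inliers have $|Z_{ij}|\ge1$;
\item[(E2)] $\frac1N\sum_G(u^\top Z_i)^4\le4$ for every unit vector $u$;
\item[(E3)] $\big\|\frac1{|G|}\sum_G\psi(Z_i)\tilde Z_i\tilde Z_i^\top-\E\,\psi(z)\tilde z\tilde z^\top\big\|\le d^{-3}$ for every $\psi\in\Psi$.
\end{enumerate}
We assume these events from now on, and take $D=36d$.

Call the step size \emph{large} if $\eta>c_4r^2/d$. For a large step size define
\[
\kappa=\min(1,\eta/100),\qquad\gamma=\eps\kappa d/5\ \ge\ c_4\eps r^2/500,\qquad Q_t=I-e_{j_t}e_{j_t}^\top .
\]
Three quantities measure the distance from a perfect oscillation:
\[
\alpha_t=\sqrt{\tr(Q_tY_t)},\qquad\omega_t=\norm{Q_t\Sigma_te_{j_t}},\qquad y_t=\Big\|\sum_{i\in A_1\cup A_2}w_{t,i}X_i\Big\| .
\]
Set $\omega_{-1}=0$. Say that time $t$ is \emph{regular} if the following hold at time $t$:
\begin{itemize}
\item $a_i\ge1-2\eps$ on $A_3$;
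\item if $t\ge1$, then $a_i\ge\kappa$ on $A_{j_t}$ and $a_i=0$ on $A_{j_{t+1}}$;
\item $y_t\le\min\{\eps,\ \sqrt\eps\,(\omega_{t-1}+d^{-3})\}$.
\end{itemize}

\begin{lemma}[The oscillation continues]\label{lem:cycle}
Let $\eta$ be large. If $t$ is regular and $\alpha_t\le d^{-2/3}$, then $t+1$ is regular.
\end{lemma}

\begin{lemma}[The dual matrix stays aligned]\label{lem:align}
Let $\eta$ be large. If $t\le d$ and the times $0,\dots,t$ are regular, then $\alpha_t\le d^{-2/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $T=\lfloor d/(20c_4r^4)\rfloor$. It suffices to show that $a_i\ge1/2$ on $A_3$ up to time $T$. Lemma~\ref{lem:inliers}(a) then gives $e_3^\top\mu_t\ge\eps r/10-C\eps\sqrt L\ge\eps r/20$.

If $\eta$ is large, time $0$ is regular, and the two lemmas show that every $t\le d$ is regular.

Otherwise $\eta r^2T\le1/20$, and so $\eta LT\le1$. Also $\eta/\bar\eta\le36c_4r^2\le1/(8c_1\eps)$, so \eqref{eq:sum} applies and gives $\eta\sum_{t<T}\lambda(w_t)\le C\eps r^2$. A point of $A_3$ has score at most $2r^2+2\norm{\mu_t}^2$, and $\theta_t\ge0$. By Lemma~\ref{lem:inliers}(b), the total weight it loses is at most
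\[
2\eta r^2T+C\eta\eps\sum_{t<T}(\lambda(w_t)+\eps L)\le\frac1{10}+C\eps^2r^2\le\frac14 .\qedhere
\]
\end{proof}

\subsection{Sustaining the Oscillation}

We first record what regularity of $t$ implies. By Lemma~\ref{lem:inliers}(a),
\begin{equation}\label{eq:mu}
\norm{\mu_t}\le C\eps\sqrt L+\eps r/4+y_t\le\eps r\le\eps^{2/3}.
\end{equation}
The matrix $\Lambda=\sum_Bw_{t,i}X_iX_i^\top$ is diagonal, and $\norm{\Sigma_t-I-\Lambda}\le C\eps L$. Its $j_t$-th entry exceeds its $j_{t+1}$-th entry by at least $2\gamma$. This holds at $t=0$ too, since $A_1$ is twice as far out as $A_2$. Its third entry is at most $\eps r^2$, and the rest vanish. As $c_4$ is large, $e_{j_t}^\top\Sigma_te_{j_t}\ge\norm{Q_t\Sigma_tQ_t}+\gamma$.

Apply Lemma~\ref{lem:gap}, taking $\bar\Sigma$ to be $\Sigma_t$ with the off-diagonal entries of row and column $j_t$ set to zero. Then $\norm{\Sigma_t-\bar\Sigma}=\omega_t$. Since $\rho\gamma\ge18\ln d$ and $\gamma\le d$, we obtain
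\begin{equation}\label{eq:alpha}
\alpha_t\le4(\omega_t+d^{-3})/\gamma,\qquad\qquad\omega_t\le C\eps L .
\end{equation}

The trace norm of $Y_t-e_{j_t}e_{j_t}^\top$ is at most $2\alpha_t$. This is an equality when $Y_t$ has rank one, and it follows in general from the triangle inequality and Jensen's inequality. For an inlier, let
\[
\xi_{t,i}=\tau_{t,i}-(Z_{ij_t}-m_t)^2=(Z_i-\mu_t)^\top(Y_t-e_{j_t}e_{j_t}^\top)(Z_i-\mu_t).
\]
Expanding the middle matrix in its eigenbasis and using (E2) and \eqref{eq:mu} gives
\begin{equation}\label{eq:xi}
\Big(\frac1N\sum_G\xi_{t,i}^2\Big)^{1/2}\le C\alpha_t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
\emph{The threshold is at least $1/50$.} At most $4\eps N$ samples have $a_i<1/2$. By \eqref{eq:xi}, at most $C\alpha_t^2N$ inliers have $|\xi_{t,i}|>1/4$. So by (E1) and \eqref{eq:mu}, at least $N/4$ samples have both $a_i\ge1/2$ and $\tau_i\ge1/2$. If $\theta_t<1/50$, these samples together lose weight at least $\min(1,\eta)N/16$. The total gain is at most $\min(2\eps N,\eta N/50)$, which is smaller. This is impossible, since the step preserves the total weight.

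\emph{The set $A_{j_t}$ is emptied.} By \eqref{eq:stable} and \eqref{eq:mu}, $\sum_G\tau_i\le3N$. Hence more than $n$ inliers have $\tau_i\le4/\eps$. They cannot all have $a_i^+=1$, so $\eta\theta_t\le1+4\eta/\eps$. On $A_{j_t}$ we have $\sqrt{\tau_i}\ge\sqrt{d(1-\alpha_t^2)}-\norm{\mu_t}$, and so $\tau_i\ge d/2$. Thus $a_i^+\le(2+4\eta/\eps-\eta d/2)_+=0$, because $d\ge16/\eps$ and $\eta d\ge8$.

\emph{The other outliers gain weight.} Each of them is orthogonal to $e_{j_t}$ and has norm at most $2\sqrt d$. So $\sqrt{\tau_i}\le2\sqrt d\,\alpha_t+\norm{\mu_t}\le1/10$, and $a_i^+\ge\min(1,a_i+\eta/100)$. This gives the first two conditions of regularity at time $t+1$.

\emph{The refilled clusters are balanced.} The two clusters $\pm x$ of $A_{j_{t+1}}$ have equal weights at time $t$. Their scores differ by $4|x^\top Y_t\mu_t|\le8\sqrt d\,\alpha_t\norm{\mu_t}$. If $\eta\ge100$, both new weights equal $1$. Otherwise $\eta=100\kappa$, and the new weights differ by at most $800\kappa\sqrt d\,\alpha_t\norm{\mu_t}$. By \eqref{eq:mu} and \eqref{eq:alpha},
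\[
y_{t+1}\le C\gamma\alpha_t\norm{\mu_t}\le C\eps^{2/3}(\omega_t+d^{-3})\le\sqrt\eps\,(\omega_t+d^{-3})\le\eps.\qedhere
\]
\end{proof}

\subsection{Keeping the Dual Matrix Aligned}

A shift of the mean makes the inlier weights asymmetric, which shifts the mean again. The next lemma shows that this feedback is weak, however many steps have been taken.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $\psi=\psi_t$ be given by \eqref{eq:psi}, with $|m_s|\le m\le1$ for all $s<t$. Then each of $|\E\,\psi z_1|$, $|\E\,\psi z_2|$ and $|\E\,\psi z_1z_2|$ is at most $Cm\sqrt{1-\E\psi}$.
\end{lemma}

\begin{proof}
Fix $z_2$ and regard $\chi=1-\psi\in[0,1]$ as a function of $z_1$. Since $\clip$ is monotone, $\chi$ is a nondecreasing function of the distances $|z_1-m_s|$. For $x\ge0$ it follows that $\chi(m+x)\ge\chi(m-x)$ and $\chi(-m-x)\ge\chi(-m+x)$. Let $\varphi$ be the standard normal density and $h(x)=x\varphi(x)$. As $h$ is odd and nonnegative on $[0,\infty)$,
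\[
\int\chi(x)h(x+m)\,dx\ \le\ 0\ \le\ \int\chi(x)h(x-m)\,dx .
\]
Therefore
\[
\Big|\int\chi h\Big|\le\max_\pm\int\chi(x)\,|h(x)-h(x\pm m)|\,dx\le Cm\Big(\int\chi\varphi\Big)^{1/2}.
\]
The last step is Cauchy--Schwarz, with $\chi^2\le\chi$ and $\int(h(x)-h(x\pm m))^2\varphi(x)^{-1}dx\le Cm^2$. We have shown that $|\E[\psi z_1\mid z_2]|\le Cm\,\E[\chi\mid z_2]^{1/2}$. Cauchy--Schwarz in $z_2$ now gives the first and third bounds. The second follows by exchanging the coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
If $\eta\ge100$, then $\gamma=\eps d/5$, and \eqref{eq:alpha} gives $\alpha_t\le CL/d\le d^{-2/3}$.

Now let $\eta<100$, so that $\gamma=\eps\eta d/500\ge\eps$. We prove by induction on $t$ that $\alpha_t\le d^{-2}$. Put $\nu_t=d^{-3}+\eta\sum_{s<t}\alpha_s$. By the induction hypothesis, $\nu_t\le101/d$.

Let $\psi_t\in\Psi$ be defined by the actual values of $\eta,\theta_s,m_s$. Since $\clip$ is $1$-Lipschitz, every inlier satisfies $|a_{t,i}-\psi_t(Z_i)|\le\eta\sum_{s<t}|\xi_{s,i}|$. By \eqref{eq:xi}, these differences have root mean square at most $C\nu_t$. Cauchy--Schwarz, (E2) and (E3) give
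\begin{equation}\label{eq:compare}
\Big\|\sum_Gw_{t,i}\tilde Z_i\tilde Z_i^\top-\frac{|G|}n\,\E\,\psi_t(z)\tilde z\tilde z^\top\Big\|\le C\nu_t .
\end{equation}
The top-left entry, together with $nw_G\ge(1-3\eps)N$, shows that $1-\E\psi_t\le4\eps$.

Let $x_t=\max_{s\le t}(|m_s|+\omega_s)$. The function $\psi_t$ depends only on $z_1$ and $z_2$, so $\E\,\psi_tz_{j_t}z_l=0$ for $l\ge3$. The outliers add only diagonal entries to the second moment, and they add at most $y_t$ to $|m_t|$. Hence \eqref{eq:compare} and Lemma~\ref{lem:reflect} give
\[
|m_t|\le C\sqrt\eps\,x_t+C\nu_t+y_t,\qquad\qquad\omega_t\le C\sqrt\eps\,x_t+C\nu_t+|m_t|\norm{\mu_t}.
\]
Here $y_t\le\sqrt\eps\,(x_t+d^{-3})$ and $\norm{\mu_t}\le\sqrt\eps$. The same bounds hold at earlier times, and $x_t,\nu_t$ are nondecreasing in $t$. So $x_t\le C\sqrt\eps\,x_t+C\nu_t$, and therefore $x_t\le C\nu_t$. Substituting in \eqref{eq:alpha}, the step size cancels:
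\[
\alpha_t\le\frac{C\nu_t}\gamma\le\frac C{\eps d^3}+\frac C{\eps d}\sum_{s<t}\alpha_s .
\]
This recursion holds at all times up to $t\le d$. It gives $\alpha_t\le C\eps^{-1}d^{-3}e^{C/\eps}$, which is at most $d^{-2}$ by the lower bound on $d$.
\end{proof}

\section{Discussion}\label{sec:disc}

For the spectral norm, the algorithm of \cite{CDGS20} is an optimal first-order method once its step size is chosen correctly. Passing to the softmax makes a quadratic speedup available, but no more, and constant-step gradient descent does not obtain it. A polylogarithmic iteration count requires a different objective or different access to the data.

Three questions remain. First, Theorem~\ref{thm:oracle} uses feasible queries and an oracle of finite precision that chooses among the valid answers. With unlimited precision, differences of gradients at nearby points carry information about lower eigenvectors. We do not know the complexity of arbitrary methods in that model, and for exact gradients we have proved only Theorem~\ref{thm:step}. Second, that theorem assumes a constant step size, and a varying schedule might be faster on the softmax. We also made no attempt to optimize its requirements on $d$ and $N$. Third, the softmax complexity lies between $\sqrt d$ and $\sqrt{d\log d}$, and we do not know which end is correct.

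\appendix

\section{Setting the Constants}\label{app:const}

The constants $c_1,\dots,c_4\ge1$ are chosen in this order, and each only needs to be large enough. The constant $c_1$ comes from Lemma~\ref{lem:inliers}. The stopping constant $c_2$ of Appendix~\ref{app:smax} is a large multiple of $c_1$. The constant $c_3$ makes $\eps r/20$ exceed both $\eps$ and the first bound of Lemma~\ref{lem:inliers}(a). The constant $c_4$ ensures that $\gamma\ge\eps r^2+C\eps L$, $\gamma\ge18\eps$ and $\eta d\ge8$ for large step sizes. We then choose $\eps_0$ small in terms of all four. The constants in the hypotheses of Theorems~\ref{thm:oracle} and~\ref{thm:step} are chosen last.

\section{Missing Proofs from Sections~\ref{sec:prelim} and~\ref{sec:step}}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:inliers}]
(a) Let $b_i=1-nw_i$ on $G$ and $b_i=1$ on $B$, so that $\norm b_1\le3\eps N$. A $w$-weighted sum over $G$ equals the sum over all original draws with weights $(1-b_i)/n$. Both claims follow from \eqref{eq:stable}, using Cauchy--Schwarz to get $\norm{\frac1N\sum b_iZ_i}\le\sqrt{3\eps\cdot C\eps L}$.

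(b) Let $m=\mu_w-\mus$. By (a),
\[
\sum_Bw_i(X_i-\mus)(X_i-\mus)^\top=\Sigma_w+mm^\top-\sum_Gw_iZ_iZ_i^\top\preceq(\lambda+\norm m^2+C\eps L)I .
\]
Cauchy--Schwarz and $w_B\le2\eps$ give $\norm m\le C\eps\sqrt L+\sqrt{2\eps(\lambda+\norm m^2+C\eps L)}$. Square and rearrange.

(c) For $i\in G$ we have $V_i=(Z_i-m)(Z_i-m)^\top$. For the first claim, expand this product and use (a) and (b). For the second, use $V_i\preceq2Z_iZ_i^\top+2mm^\top$, \eqref{eq:stable} and (b).

(d) The claim is trivial if $\lambda=0$. Otherwise $\sum_iw_i\tau_i=Y\bullet\Sigma_w\ge(1-\eps)(1+\lambda)\ge1+\lambda-\delta$, while $\sum_Gw_i\tau_i\le1+\delta$ by (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\omega=\norm{\Sigma_w-\bar\Sigma}$. We may assume $\omega\le\gamma/4$, since otherwise the bound exceeds $1$. Take a common orthonormal eigenbasis of $Y$ and $\Sigma_w$, and let $u$ be a basis vector with $\Sigma_wu=\nu u$. If $\nu<\norm{\Sigma_w}-\gamma/2$, then $u$ has weight at most $e^{-\rho\gamma/2}$ in $Y$. Otherwise $\nu\ge\norm{Q\bar\Sigma Q}+\gamma/4$. In that case the identity $(\nu I-\bar\Sigma)Qu=Q(\Sigma_w-\bar\Sigma)u$ gives $\norm{Qu}\le4\omega/\gamma$. Sum over the basis.
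\end{proof}

\begin{proof}[Proof that (E1)--(E3) hold]
We show that each event has probability at least $0.99$. For (E1), use $\Pr[|z_1|\ge1]>0.317$ and Hoeffding's inequality.

For (E2), the average of the tensors $Z_i^{\otimes4}$ has expected squared Frobenius distance $O(d^4/N)$ from its mean. So this distance is at most $1$ with probability $0.99$, and $\E(u^\top z)^4=3$.

For (E3), round the at most $2d+1$ parameters of $\psi$ to a grid of spacing $d^{-8}$. This changes $\psi(z)$ by at most $Cd^{-7}(d+\norm z^2)$. When all $\norm{Z_i}\le3\sqrt d$, it changes each of the two matrices in (E3) by $O(d^{-5})$. There are $\exp(O(d\ln d))$ rounded functions. For each of them, the vectors $\sqrt{\psi(Z_i)}\,\tilde Z_i$ are independent and identically distributed, with subgaussian norm $O(1)$. For $s\le N$, the empirical second moment of such vectors is within $C\sqrt{(d+s)/N}$ of its mean with probability $1-2e^{-s}$ \cite[Remark 5.40]{Ver12}. Take $s=Cd\ln d$, apply a union bound, and use $N\ge d^{10}$.
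\end{proof}

\section{Minimizing the Softmax with $\widetilde O(\sqrt d)$ Queries}\label{app:smax}

\begin{theorem}\label{thm:smax}
Assume \eqref{eq:stable}, and let $\rho_0\le\rho<\infty$. Given any $\zeta$-gradient oracle for $f_\rho$ with $\zeta\le\eps$, the algorithm below makes $O(\sqrt{\eps\rho D})$ queries, all in $\Delta$. It returns $w$ with $\norm{\mu_w-\mus}=O(\eps\sqrt L)$.
\end{theorem}

The algorithm uses two measures of progress. While $\lambda(w)$ is large, a filtering step removes a fraction $\Omega(\lambda/D)$ of the total weight. Once $\lambda(w)$ is small, a step with capped scores lowers $f_\rho$ by $\Omega(1/\rho)$. The two costs balance at $\lambda_0=\sqrt{\eps D/\rho}$.

\paragraph{Algorithm.} Start in Phase~1 with $a=(1,\dots,1)$, and repeat the following steps.
\begin{enumerate}
\item Let $A=\norm a_1$ and query $w=a/A$. Put $\hat\lambda=\tilde f-1$. If $\hat\lambda\le c_2\eps L$, return $w$. If $\hat\lambda\le\lambda_0$, switch permanently to Phase~2.
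\item Put $\hat\tau_i=(\tilde g_i-w^\top\tilde g+\tilde f)_+$. Choose $b$ to maximize $S=\frac1A\sum_ib_i\hat\tau_i$ subject to $0\le b\le a$ and $\norm b_1\le\eps N$.
\item In Phase~1, set $a_i\leftarrow a_i-b_i\hat\tau_i/\max_j\hat\tau_j$.
\item In Phase~2, choose $\theta>0$ with $\frac1A\sum_ib_i\min(\hat\tau_i,\theta)=S/2$. Put $h_i=b_i\min(1,\hat\tau_i/\theta)$ and $\alpha=1/(2\rho\hat\lambda)$. Set $a\leftarrow a-\alpha h$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:smax}]
\emph{Feasibility.} We show by induction that at most half of the weight removed in each step comes from $G$. The total removed is then at most $2|B|=2\eps N$, so $A\ge n$ and $w\in\Delta$.

For an exact gradient, $g_i-w^\top g=\tau_i-Y\bullet\Sigma_w$. So \eqref{eq:dual} gives $|\hat\tau_i-\tau_i|\le4\eps$ and $|\hat\lambda+1-\norm{\Sigma_w}|\le2\eps$. Consider an iteration that does not return. Since $c_2$ is large and $\eps$ is small, $|\hat\lambda-\lambda|\le\lambda/100$ and $\delta\le\lambda/100$. Also $\alpha\le1$, so the weights stay nonnegative. The restriction of $a$ to $B$ is a feasible choice of $b$. Hence Lemma~\ref{lem:inliers}(c,d) gives
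\[
S\ge\lambda-2\delta-8\eps^2\ge0.9\lambda,\qquad\qquad\frac1A\sum_Gb_i\hat\tau_i\le\delta+8\eps^2\le S/4 .
\]
The share of $G$ in the removed weight is thus at most $1/4$ in Phase~1, and at most $1/2$ in Phase~2.

\emph{Phase 1.} Each step removes weight $AS/\max_j\hat\tau_j=\Omega(N\lambda_0/D)$. So there are $O(\eps D/\lambda_0)$ steps.

\emph{Phase 2.} Let $H=\frac1A\sum_ih_iV_i$. By Lemma~\ref{lem:inliers}(c), the inliers contribute at most $\delta I$ to $H$, and the outliers at most $\Sigma_w-\sum_Gw_iV_i\preceq(\lambda+\delta)I$. Hence $0\preceq\rho\alpha H\preceq I$. Since $h_i\hat\tau_i\ge b_i(\hat\tau_i-\min(\hat\tau_i,\theta))$, we also have $Y\bullet H\ge S/2-8\eps^2\ge0.4\lambda$.

Let $w^+$ be the next query. A covariance is at most the second moment about any other point, so
\[
\Sigma_{w^+}\preceq\frac{\Sigma_w-\alpha H}{1-\alpha\norm h_1/A}\preceq\Sigma_w-\alpha H+4\alpha\eps(1+\lambda)I .
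\]
The Golden--Thompson inequality states that $\tr e^{M+M'}\le\tr(e^Me^{M'})$ for symmetric $M,M'$. Together with $e^{-x}\le1-x/2$ on $[0,1]$, it gives
\[
\tr e^{\rho(\Sigma_w-\alpha H)}\le\big(1-\tfrac12\rho\alpha\,Y\bullet H\big)\tr e^{\rho\Sigma_w}.
\]
The trace exponential is monotone in the PSD order, and $\eps(1+\lambda)\le\delta\le\lambda/100$. Therefore
\[
f_\rho(w^+)\le f_\rho(w)-0.2\alpha\lambda+0.04\alpha\lambda\le f_\rho(w)-\frac1{20\rho}.
\]
At the first step of Phase~2 we have $f_\rho\le1+2\lambda_0$, and $f_\rho\ge1$ at every query that does not return. So Phase~2 has $O(1+\rho\lambda_0)$ steps.

In total there are $O(\sqrt{\eps\rho D})$ queries. The output has $\lambda(w)=O(\eps L)$, and Lemma~\ref{lem:inliers}(b) bounds its error.
\end{proof}

\end{document}
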